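# NEARLY ORTHOGONAL DIAGONALIZATION OF SPARSE SYMMETRIC MATRICES AT NEARLY THE ARITHMETIC COST OF CHOLESKY FACTORIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a complete approximate eigenbasis of a sparse symmetric matrix can be computed at nearly the cost of a triangular factorization. Let $A$ be any real symmetric matrix of order $n$, with any elimination ordering, and let $0<\delta\le\varepsilon\le1/2$. A deterministic algorithm computes $A+E=XDX^T$, where $D$ is diagonal, $X$ is held in factored form, $\|XX^T-I\|\le\varepsilon$, and $\|E\|\le\delta\|A\|$. Its operation count and storage exceed those of sparse Cholesky factorization, for the same pattern and ordering, by at most a factor $\varepsilon^{-1}\operatorname{polylog}(n/\delta)$. The cost of a product with $X$ obeys the storage bound. The factorization gives all eigenpairs of $A+E$ with relative residual $\varepsilon$ and, if $A+E$ is nonsingular, a positive definite preconditioner close to $|A+E|^{-1}$. For $\varepsilon=\delta$ and an ordering of width $w$, a second algorithm takes $nw^{\omega-1}\operatorname{polylog}(n/\delta)$ operations, where $\omega$ is a matrix multiplication exponent. With fast multiplication this is subquadratic for planar graphs and three-dimensional grids. All counts refer to exact real arithmetic.

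**Key words.** large indefinite linear systems, sparse factorizations, symmetric eigenvalue problem, preconditioning, nonconvex optimization

**AMS subject classifications.** 65F15, 65F50, 65F08, 90C30

## 1. Introduction.

Consider reducing a large sparse symmetric matrix $A\in\mathbb R^{n\times n}$ to diagonal form,

$$A=XDX^T.\tag{1.1}$$

Symmetric Gaussian elimination does this cheaply, but its factor $X$ may be far from orthogonal, and then $D$ says little about the eigenvalues beyond their signs. The spectral decomposition has an orthogonal $X$, but it is generally dense and much more expensive.

Optimization methods often use the first decomposition as a substitute for the second. This is how directions of negative curvature are obtained in [21], modified Hessians in [7], and trust-region norms in [14]. Gill, Murray, Ponceleón, and Saunders [13] build positive definite preconditioners by taking absolute values of the pivots. Al-Baali, Caliciotti, Fasano, and Roma [1] apply that device to the Lanczos matrix in their AINV$\mathcal K$ preconditioners. The true absolute value $|A|=(A^2)^{1/2}$ is the model for the preconditioners of [29], where it is regarded as too expensive to construct in general. We ask whether a nearly orthogonal $X$ can be obtained at about the cost of elimination.

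Sparse congruences and inertia-revealing factorizations with a priori cost bounds are given in [10, 11, 26], but their factors are not required to be nearly orthogonal. For the spectral decomposition, the best general bounds we know come from divide and conquer [2, 8] combined with the fast multipole method [15, 16]. When off-diagonal blocks have rank $w$, these methods need about $nw^2$ operations and store $X$ in about $nw$ numbers [22, 30]. This matches elimination for band matrices, but exceeds it by a power of $n$ for meshes. Related work includes relaxed deflation [12], multilevel substructuring [4], hierarchical spectral projectors [27], products of rotations fitted to graph Laplacians [18], and operator-adapted bases for elliptic problems [23]. To our knowledge, none of these gives a complete, nearly orthogonal diagonalization at nearly the Cholesky cost for arbitrary entries and patterns.

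Let $c_1,\dots,c_n$ be the column counts, diagonal included, of the symbolic Cholesky factor of $A$ in a given ordering, and call $w=\max_jc_j$ the width. Cholesky factorization on this pattern takes about $\sum c_j^2$ operations and stores $\sum c_j$ numbers. For $0<\delta\le\varepsilon\le1/2$ we compute

$$A+E=XDX^T,\qquad \|XX^T-I\|\le\varepsilon,\qquad \|E\|\le\delta\|A\|,\tag{1.2}$$

with $X$ square and in factored form. In exact real arithmetic, this takes

- $\tilde O(\varepsilon^{-1}\sum c_j^2)$ operations and $\tilde O(\varepsilon^{-1}\sum c_j)$ storage, with classical matrix multiplication (Theorem 6.2, our main result);
- $\tilde O(nw^{\omega-1})$ operations and $\tilde O(nw)$ storage when $\varepsilon=\delta$ (Theorem 6.3).

Here $\tilde O$ hides a fixed power of $\log(n/\delta)$. In both cases the storage bound also bounds the cost of a product with $X$ or $X^T$. Nothing is assumed about definiteness, spectral gaps, or vertex degrees. The factor $1/\varepsilon$ is also paid by spectrum slicing, which uses one shifted factorization per interval of relative width $\varepsilon$ and only counts the eigenvalues.

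Table 1 gives examples, with nested dissection orderings [19] in the last two rows. In particular, for fixed $\varepsilon$, every symmetric matrix with a planar graph has an approximate eigenvector transform that can be applied in nearly linear time.

TABLE 1. *Operations and storage, without logarithmic factors. The last column uses $\omega=2.372$.*

| Pattern | Cholesky | Divide and conquer (high accuracy) | Theorem 6.2 | Theorem 6.3 (high accuracy) |
|---|---|---|---|---|
| Bandwidth $w$ | $nw^2$; $nw$ | $nw^2$; $nw$ | $nw^2/\varepsilon$; $nw/\varepsilon$ | $nw^{1.38}$; $nw$ |
| Planar | $n^{3/2}$; $n$ | $n^2$; $n^{3/2}$ | $n^{3/2}/\varepsilon$; $n/\varepsilon$ | $n^{1.69}$; $n^{3/2}$ |
| 3D grid | $n^2$; $n^{4/3}$ | $n^{7/3}$; $n^{5/3}$ | $n^2/\varepsilon$; $n^{4/3}/\varepsilon$ | $n^{1.92}$; $n^{5/3}$ |

Section 2 collects the combinatorial and algebraic tools. Section 3 defines the factorizations and proves (1.2), and section 4 relates them to [1]. Spectral properties are derived in section 5 and costs in section 6. Section 7 gives conclusions, and Appendix A treats block arrowhead matrices.

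We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. The eigenvalues of $A$ are $\lambda_1(A)\le\dots\le\lambda_n(A)$, its condition number is $\kappa(A)$, and $A[\mathcal I,\mathcal J]$ is a submatrix. We assume $n\ge2$ and $A\ne0$.

## 2. Preliminaries.

### 2.1. Model of computation.

We count exact arithmetic operations, square roots, and comparisons of real numbers. Fix $\omega\in(2,3]$ such that matrices of order $k$ can be multiplied in $O(k^\omega)$ operations. The value $2.372$ is admissible [28]. We use two known results.

**(P1)** A thin QR factorization of a $p\times k$ matrix, $p\ge k$, takes $O(pk^{\omega-1})$ operations. A nonsingular matrix of order $k$ can be inverted in $O(k^\omega)$ operations (see [9]).

**(P2)** For symmetric $F$ of order $k$ with $\|F\|\le1$ and $0<\eta\le1/2$, a deterministic algorithm finds $Q$ and a diagonal $\Lambda$ with $\|Q^TQ-I\|\le\eta$ and $\|F-Q\Lambda Q^T\|\le\eta$, in $O(k^\omega\operatorname{polylog}(k/\eta))$ operations [25].

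In (P2) we may take $Q$ exactly orthogonal. It suffices to reduce $\eta$ by a polynomial factor in $k$ and to orthonormalize the columns by (P1).

### 2.2. Dissection forests.

A *dissection forest* for $A$ is a rooted forest whose nodes $t$ carry nonempty sets $\mathcal I_t$ partitioning $\{1,\dots,n\}$, with the following property. If $a_{ij}\ne0$, then $i$ and $j$ belong to the same node, or one belongs to an ancestor of the node of the other.

Let $\mathcal V_t$ be the union of the sets in the subtree of $t$, and put

$$\partial_t=\{j\notin\mathcal V_t:\ a_{ij}\ne0\text{ for some }i\in\mathcal V_t\},\qquad k_t=|\mathcal I_t|+|\partial_t|,\qquad \mathcal C_a=\sum_t|\mathcal I_t|\,k_t^a .$$

The elements of $\partial_t$ belong to proper ancestors of $t$, and $\partial_s\subseteq\mathcal V_t\cup\partial_t$ for every descendant $s$ of $t$. We number the levels from $1$ (deepest) to $h$ (roots). Once a forest is chosen, the variables are renumbered level by level, starting from level 1, with each $\mathcal I_t$ consecutive.

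*Remark* 2.1. Suppose that, in the undirected graph of a matrix $K$, every edge leaving $\mathcal V_t$ ends in a set $\partial_t'$ of indices belonging to proper ancestors of $t$. A path from $j\in\mathcal I_t$ through smaller indices cannot leave $\mathcal V_t$. Hence, in elimination without interchanges, the step with pivot $j$ involves only the rows and columns in $\mathcal I_t\cup\partial'_t$. If $|\partial_t'|\le2|\partial_t|$ for all $t$, the elimination takes $O(\mathcal C_2)$ operations and $O(\mathcal C_1)$ storage. The same holds for principal submatrices of $K$.

We need a forest with few levels whose cost is close to that of the given ordering. Reorderings of this kind were developed for parallel elimination in [5]. We prove the version needed here.

LEMMA 2.2. *From any elimination ordering one can construct, in $\tilde O(\sum c_j)$ operations, a dissection forest with*

$$h=O(\log^2n),\qquad k_t\le3w,\qquad \mathcal C_a=O\Big(\log^{2a+2}n\,\sum_jc_j^a\Big),\quad a=1,2.$$

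*Proof.* Let $\Gamma_j$ be the row set of column $j$ of the symbolic factor. In the elimination forest, $\Gamma_j\setminus\{j\}\subseteq\Gamma_{\operatorname{parent}(j)}$ [20]. Thus $T_i=\{j:i\in\Gamma_j\}$ is connected, with highest vertex $i$, and $a_{ij}\ne0$ implies $T_i\cap T_j\ne\emptyset$.

Join each nonleaf vertex of the elimination forest to a child with the largest subtree. This splits the forest into *heavy paths*. For $j$ on a heavy path, let $o_j$ count the elements of $\Gamma_j$ that are not on that path. These lie above the path, so $o_j$ is nondecreasing upwards. A *piece* is a segment $[u,v]$ of a heavy path, with $v$ highest, together with all subtrees branching off the path from that segment.

Each tree of the elimination forest is a piece and defines a root. For a node $t$ with piece $\mathcal P$, let $x$ be the higher of two vertices: the midpoint of $[u,v]$, and the lowest $j\in[u,v]$ with $o_j\ge o_v/2$. Set

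$$\mathcal V_t=\{i:T_i\subseteq\mathcal P\},\qquad \mathcal I_t=\mathcal V_t\cap\Gamma_x\subseteq[x,v].$$

The components of $\mathcal P\setminus\{x\}$ are pieces, and they define the children of $t$. Their sets $\mathcal V_s$ partition $\mathcal V_t\setminus\mathcal I_t$, and no nonzero entry joins two of them.

Passing to a child on the same heavy path at least halves either the segment length or $o_v$, and increases neither. Passing to a new heavy path at least halves the size of the subtree below the top of the path. Hence $h=O(\log^2n)$.

If $i\in\partial_t$, then $T_i$ meets $\mathcal P$ and leaves it, so $i\in\Gamma_u\cup\Gamma_v$. This gives $k_t\le3w$. For a finer count, fix $j\in\mathcal I_t$ and divide $\partial_t$ into three groups.

- The indices off the heavy path number at most $o_v\le2o_x\le2c_j$.
- The indices on the path for which $T_i\supseteq[u,v]$ lie in $\Gamma_j$, and number at most $c_j$.
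- For each of the remaining $b_t$ indices, the intersection of $T_i$ with the heavy path of $i$ has an endpoint in $[u,v]$.

Therefore $k_t\le3c_j+|\mathcal I_t|+b_t$, and

$$|\mathcal I_t|k_t^a=O\Big(\sum_{j\in\mathcal I_t}c_j^a+|\mathcal I_t|^{a+1}+b_t^{a+1}\Big).$$

Pieces on one level are disjoint, so an index is in the third group for at most two nodes per level. Let $b_{t,s}$ count the indices of that group lying in $\mathcal I_s$. At most $h$ of these numbers are nonzero for each $t$, and $\sum_tb_{t,s}\le2h|\mathcal I_s|$. Thus

$$\sum_tb_t^{a+1}\le h^a\sum_{t,s}b_{t,s}|\mathcal I_s|^a\le2h^{a+1}\sum_s|\mathcal I_s|^{a+1}.$$

Since $\mathcal I_t\subseteq\Gamma_x$, the $r$th largest element $j$ of $\mathcal I_t$ has $c_j\ge r$. Hence $|\mathcal I_t|^{a+1}\le(a+1)\sum_{j\in\mathcal I_t}c_j^a$, which proves the bound on $\mathcal C_a$.

Finally, delete the nodes with $\mathcal I_t=\emptyset$, attaching their children to the parent or making them roots. The remaining sets $\mathcal V_t$ and $\partial_t$ do not change. In a top-down construction, $\mathcal I_t$ is the part of $\Gamma_x$ not yet assigned, so each level needs a bounded number of scans of the symbolic factor. ∎

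### 2.3. Block arrowhead matrices.

The following lemma is proved in Appendix A. For $\omega=3$, bounds of this order are known from $k$ successive multipole-accelerated rank-one steps [16, 30]. Our proof treats the whole border at once.

LEMMA 2.3. *Let*

$$F=\begin{bmatrix}\Delta&B\\B^T&H\end{bmatrix}$$

*be symmetric of order $p$, with $\|F\|\le1$, $\Delta$ diagonal, and $H$ of order at most $k$, where $k\ge1$. For $0<\eta\le1/2$, one can compute a diagonal $\Lambda$ and a square matrix $Q$, in factored form, with*

$$\|Q^TQ-I\|\le\eta,\qquad\|F-Q\Lambda Q^T\|\le\eta.\tag{2.1}$$

*Up to powers of $\log(p/\eta)$, this takes $O(pk^{\omega-1})$ operations, as does the product of $Q^T$ with a $p\times k$ matrix. Up to the same factors, the storage and the cost of applying $Q$ or $Q^T$ to a vector are $O(pk)$.*

All factored forms in this paper are fixed sequences of additions and multiplications by stored scalars. Reversing such a sequence applies the transpose at the same order of cost.

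## 3. A class of nearly orthogonal factorizations.

The construction rests on a simple observation. A diagonal congruence close to the identity moves the eigenvalues of a processed block onto a geometric grid of $m$ values. A new variable then interacts with at most one direction in each of the $m$ eigenspaces. We find these directions, without forming them, by running $m$ sparse Cholesky factorizations side by side. Deflating multiple eigenvalues is standard in divide and conquer [8, 12], and partitioning a spectrum in this way goes back to the Weyl–von Neumann theorem.

Take the forest of Lemma 2.2, scale $A$ so that $\|A\|_F=1$, and set

$$\eta=\frac{\delta}{10n^2},\qquad\rho=1+\frac{\varepsilon}{8h}.$$

Since $h\le n$, we have $1+\eta\le\rho$. The *labels* are $0$ and the numbers $\pm\eta\rho^i$, $i=0,1,\dots$, of modulus at most $3h$. Their number is

$$m=O\big(h\,\varepsilon^{-1}\log(n/\delta)\big).\tag{3.1}$$

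For each label $\mu$ we build a matrix $B_\mu$ with $n$ columns and initially no rows. A row created by node $t$ will vanish outside $\partial_t$. Apply Gram–Schmidt to the columns of $B_\mu$, skipping those that depend on earlier ones. This gives

$$B_\mu=U_\mu R_\mu,\qquad U_\mu^TU_\mu=I.\tag{3.2}$$

The columns of $U_\mu$ and the rows of $R_\mu$ are indexed by the columns that were not skipped, which we call *pivots*. Let $U_{\mu,t}$ and $R_{\mu,t}$ be the parts belonging to pivots in $\mathcal I_t$. They have two properties.

**(a)** A column of $B_\mu$ whose index is on a level at most $\ell$ vanishes outside the rows created below level $\ell$. For $t$ on level $\ell$, the same is therefore true of $U_{\mu,t}$. Hence $R_{\mu,t}=U_{\mu,t}^TB_\mu$ is determined before level $\ell$ is processed.

**(b)** $R_\mu$ is the Cholesky factor of $B_\mu^TB_\mu$, with zero rows omitted. A row of $B_\mu$ whose support meets $\mathcal V_t$ was created by a descendant of $t$, so its support lies in $\mathcal V_t\cup\partial_t$. By Remark 2.1, $R_{\mu,t}$ vanishes outside the columns $\mathcal I_t\cup\partial_t$.

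ALGORITHM 3.1. For $\ell=1,\dots,h$ and each node $t$ on level $\ell$, do the following.

1. Compute the blocks $R_{\mu,t}$ by continuing the Cholesky factorizations of the matrices $B_\mu^TB_\mu$. Stack them into $\mathcal R_t$, and let the diagonal matrix $\Delta_t$ list the label of each row of $\mathcal R_t$.

2. Form
$$F_t=\begin{bmatrix}\Delta_t&\mathcal R_t[:,\mathcal I_t]\\ \mathcal R_t[:,\mathcal I_t]^T&A[\mathcal I_t,\mathcal I_t]\end{bmatrix},\qquad C_t=\begin{bmatrix}\mathcal R_t[:,\partial_t]\\A[\mathcal I_t,\partial_t]\end{bmatrix}.$$

3. Compute $Q_t,\Lambda_t$ satisfying (2.1) for $F_t$, by applying Lemma 2.3 to $F_t/(3h)$ with $k=|\mathcal I_t|$ and tolerance $\eta/(3h)$.

4. Give each diagonal entry $\lambda$ of $\Lambda_t$ a label $\mu$ and a scale $s$. If $|\lambda|<\eta$, take $\mu=0$ and $s=1$. Otherwise take the label with $1\le\lambda/\mu<\rho$, and $s=\sqrt{\lambda/\mu}$. Collect labels and scales in diagonal matrices $\widehat\Lambda_t$ and $S_t$.

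5. Append each row of $N_t=S_t^{-1}Q_t^TC_t$, extended by zeros outside $\partial_t$, to the matrix $B_\mu$ of its label.

We now define $X$. Given $x\in\mathbb R^n$ and square matrices $G_t$, a *sweep* visits the levels in increasing order and computes

$$y_t=\begin{bmatrix}(U_{\mu,t}^Tf_\mu)_\mu\\x[\mathcal I_t]\end{bmatrix},\qquad g_t=G_ty_t.\tag{3.3}$$

Here $f_\mu$ has one entry for each row of $B_\mu$, and the entries of $g_t$ are placed in the positions of the rows created by $t$. By (a), $y_t$ uses only entries computed on lower levels.

Let the columns of $W_\mu$ be any orthonormal basis of $\ker B_\mu^T$; an inexpensive choice is given in section 6. Run the sweep with $G_t=S_tQ_t^T$, and define

$$X^Tx=(W_\mu^Tf_\mu)_\mu,\qquad D=\operatorname{blkdiag}_\mu\{\mu I\},\tag{3.4}$$

where the block for $\mu$ has order $\dim\ker B_\mu^T$.

THEOREM 3.2. *For every symmetric $A$ and $0<\delta\le\varepsilon\le1/2$, Algorithm 3.1 is well defined, and the matrices in (3.4) are of order $n$ and satisfy (1.2).*

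*Proof.* For any sweep, put

$$\mathcal E_\ell=\|x\|^2+\sum_{\operatorname{level}(t)<\ell}\big(\|g_t\|^2-\|y_t\|^2\big).$$

Property (a) and Bessel's inequality give

$$\sum_{\operatorname{level}(t)\le\ell}\|y_t\|^2\le\|x\|^2+\sum_{\operatorname{level}(t)<\ell}\|g_t\|^2,$$

that is,

$$\sum_{\operatorname{level}(t)=\ell}\|y_t\|^2\le\mathcal E_\ell.\tag{3.5}$$

Consequently, if $\beta_-\|y\|^2\le\|G_ty\|^2\le\beta_+\|y\|^2$ on level $\ell$, with $0\le\beta_-\le1\le\beta_+$, then

$$\beta_-\mathcal E_\ell\le\mathcal E_{\ell+1}\le\beta_+\mathcal E_\ell.\tag{3.6}$$

*The algorithm is well defined.* Suppose the levels below $\ell$ have been processed, using labels of modulus at most $3(\ell-1)$. Let $t$ be on level $\ell$ and let $j\in\mathcal I_t\cup\partial_t$. Run the sweep up to level $\ell$ with $x=Ae_j$ and $G_s=S_s^{-1}Q_s^T$.

By induction on the levels, $f_\mu$ agrees with $B_\mu e_j$ on the rows created so far, and $y_s$ consists of $\mathcal R_se_j$ and $A[\mathcal I_s,j]$. Indeed, below level $\ell$ this vector is the column of $C_s$ indexed by $j$ if $j\in\partial_s$, and is zero otherwise.

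Since $\|G_s\|^2\le1+\eta$, relations (3.5) and (3.6) give $\|y_t\|^2\le2\|Ae_j\|^2$. Summing over $j$, the last block column of $F_t$ and the matrix $C_t$ both have Frobenius norm at most $\sqrt2$. Hence

$$\|C_t\|\le\sqrt2,\qquad\|F_t\|\le3\ell-1,\qquad\|\Lambda_t\|\le\frac{\|F_t\|+\eta}{1-\eta}\le3\ell.$$

Thus Lemma 2.3 applies in step 3, and the labels needed in step 4 exist and have modulus at most $3\ell$.

*Dimension.* Node $t$ creates $|\mathcal I_t|$ more rows than $\mathcal R_t$ has. The total number of rows of all the $\mathcal R_t$ is $\sum_\mu\operatorname{rank}B_\mu$. Therefore $\sum_\mu\dim\ker B_\mu^T=n$.

*Near orthogonality.* From now on $G_t=S_tQ_t^T$. We have

$$\|X^Tx\|^2=\sum_\mu\big(\|f_\mu\|^2-\|U_\mu^Tf_\mu\|^2\big)=\mathcal E_{h+1}.$$

Relation (3.6) holds with $\beta_-=1-\eta$ and $\beta_+=\rho^2$. Since $(1-\eta)^h\ge1-\varepsilon$ and $\rho^{2h}\le e^{\varepsilon/4}\le1+\varepsilon$, we obtain $\|XX^T-I\|\le\varepsilon$. By (3.5), we also have $\|y_t\|^2\le2\|x\|^2$ for all $t$.

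*The congruence.* Put

$$F_t'=Q_tS_t\widehat\Lambda_tS_tQ_t^T-F_t,\qquad C_t'=(Q_tQ_t^T-I)C_t,\qquad z_t=x[\partial_t].$$

Then $\|F_t'\|\le3\eta$, $\|C_t'\|\le\sqrt2\,\eta$, and

$$y_t^T(F_t+F_t')y_t+2y_t^T(C_t+C_t')z_t=g_t^T\widehat\Lambda_tg_t+2g_t^TN_tz_t.\tag{3.7}$$

Define the symmetric matrix $E$ by $x^TEx=\sum_t(y_t^TF_t'y_t+2y_t^TC_t'z_t)$. Every nonzero entry of $A$ occurs, up to transposition, at exactly one node. Summing (3.7) over $t$ therefore gives

$$x^T(A+E)x+\sum_\mu\big(\mu\|U_\mu^Tf_\mu\|^2+2f_\mu^TU_\mu R_\mu x\big)=\sum_\mu\big(\mu\|f_\mu\|^2+2f_\mu^TB_\mu x\big).$$

The cross terms cancel by (3.2), and so

$$x^T(A+E)x=\sum_\mu\mu\|W_\mu^Tf_\mu\|^2=x^TXDX^Tx.$$

There are at most $n$ nodes, so $\|E\|\le n(6\eta+4\eta)=\delta/n\le\delta\|A\|$. ∎

## 4. Relation to the AINV$\mathcal K$ class.

The preconditioners of [1] start from a Bunch factorization $T=LBL^T$ of the Lanczos matrix and use $L|B|L^T$, possibly with scaled pivots, in the role of $|T|$. The matrix $(L|B|L^T)^{-1}T$ always has eigenvalues $\pm1$. However, $L|B|L^T$ can be far from $|T|$. For small $\gamma>0$, take

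$$T=\begin{bmatrix}\gamma^2&\gamma&0\\\gamma&0&0\\0&0&1\end{bmatrix}.$$

The rule of [6] accepts the pivots $\gamma^2,-1,1$, while the eigenvalues are $\pm\gamma+O(\gamma^2)$ and $1$. The leading $2\times2$ blocks of $L|B|L^T$ and $|T|$ are, respectively,

$$\begin{bmatrix}\gamma^2&\gamma\\\gamma&2\end{bmatrix}\qquad\text{and}\qquad\gamma I+O(\gamma^2).$$

The preconditioner thus has norm of order $\gamma^{-2}$ instead of $\gamma^{-1}$. This matters when it is reused for a nearby matrix, as in a sequence of Newton systems. The next section shows that the same construction, applied to (1.2), does not have this defect. In exchange, Algorithm 3.1 needs the entries of the matrix, whereas AINV$\mathcal K$ is matrix-free.

## 5. Spectral properties of the factorization and of the preconditioned matrix.

THEOREM 5.1. *Let (1.2) hold with $\varepsilon\le1/2$, ordered so that $d_1\le\dots\le d_n$. Put $\widehat A=A+E$, $p_i=X^{-T}e_i$, and $\beta=(1+\varepsilon)/(1-\varepsilon)$. Then*

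(i) *$|\lambda_i(\widehat A)-d_i|\le\varepsilon|d_i|$ for all $i$;*

(ii) *the vectors $p_i$ are $\widehat A$-conjugate, and $\|\widehat Ap_i-d_ip_i\|\le\varepsilon|d_i|\,\|p_i\|$;*

(iii) *if $d_1<0$, then $p_1^T\widehat Ap_1\le\beta^{-1}\lambda_1(\widehat A)\|p_1\|^2$;*

(iv) *$\beta^{-1/2}|\widehat A|\preceq X|D|X^T\preceq\beta^{1/2}|\widehat A|$;*

(v) *if $\widehat A$ is nonsingular, then $M=(X|D|X^T)^{-1}$ is positive definite, and for every symmetric $A'$ each eigenvalue of $MA'$ is within $\beta^{1/2}\|\widehat A^{-1}\|\,\|A'-\widehat A\|$ of $1$ or $-1$;*

(vi) *for $G=X\max\{-D,0\}X^T$ we have $\widehat A+G\succeq0$, and in every unitarily invariant norm $G$ is at most $\beta$ times the smallest symmetric matrix with this property;*

(vii) *for $\varphi(s)=b^Ts+\frac12s^T\widehat As$ and $r>0$, a minimizer $\bar s$ of $\varphi$ subject to $\|X^Ts\|^2\le(1-\varepsilon)r^2$ satisfies $\|\bar s\|\le r$ and $\varphi(\bar s)\le\beta^{-1}\min_{\|s\|\le r}\varphi(s)$.*

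*Proof.* Ostrowski's theorem [17] states that $\lambda_i(XDX^T)=\theta_id_i$, with $\theta_i$ between the extreme eigenvalues of $XX^T$. This is (i).

For (ii), note that $X^{-1}\widehat AX^{-T}=D$ and $\widehat Ap_i=d_iXX^Tp_i$. Item (iii) follows from (i), $p_1^T\widehat Ap_1=d_1$, and $\|p_1\|^2\le1/(1-\varepsilon)$.

For (iv), both $\widehat A^2$ and $(X|D|X^T)^2$ lie between $(1-\varepsilon)XD^2X^T$ and $(1+\varepsilon)XD^2X^T$. The claim follows because the square root preserves the semidefinite order.

For (v), the matrix $M\widehat A=X^{-T}\operatorname{sign}(D)X^T$ has eigenvalues $\pm1$, and (iv) gives $\|M\|\le\beta^{1/2}\|\widehat A^{-1}\|$. Apply Weyl's inequality to $M^{1/2}A'M^{1/2}$.

For (vi), we have $\widehat A+G=X\max\{D,0\}X^T$. By Ostrowski's theorem, the $i$th largest eigenvalue of $G$ is at most $\beta\max\{-\lambda_i(\widehat A),0\}$. If $\widehat A+G'\succeq0$, the $i$th largest singular value of $G'$ is at least $\max\{-\lambda_i(\widehat A),0\}$.

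For (vii), the feasible ellipsoid lies between the balls of radii $\beta^{-1/2}r$ and $r$. A minimizer $s^*$ on the larger ball has $b^Ts^*\le0$, so $\varphi(\beta^{-1/2}s^*)\le\beta^{-1}\varphi(s^*)$. ∎

*Remark* 5.2. If $A$ is nonsingular and $\delta\le\varepsilon/\kappa(A)$, then $|\lambda_i(\widehat A)-\lambda_i(A)|\le\varepsilon|\lambda_i(A)|$. Hence $D$ gives every eigenvalue of $A$ itself to relative accuracy $O(\varepsilon)$, and $\kappa(A)$ enters the cost only through logarithms.

The problem in (vii) is diagonal in the variables $X^Ts$, for every $b$ and $r$. Each of the tasks (iii)–(vii) can also be approached separately with shifted factorizations. The contribution of (1.2) is one complete basis that serves all of them.

## 6. Storage and computational cost.

The remaining difficulty is the choice of $W_\mu$, because the Householder vectors of a sparse QR factorization can need much more storage than its triangular factor. We use the reconstruction of an orthogonal factor from an LU factorization, with the sign choice of [3], and select its rows so that the LU factors stay sparse.

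LEMMA 6.1. *Let $B=B_\mu$, and let $\nu$ be its number of rows plus its number of stored entries. Given $R_\mu$, an orthonormal basis $W$ of $\ker B^T$ can be set up in $O(\nu+\mathcal C_2)$ operations. Its storage, and the cost of a product with $W^T$, are $O(\nu+\mathcal C_1)$.*

*Proof.* Keep only the pivot columns. The kernel is unchanged, and now $B=UR$ with $R$ upper triangular and nonsingular.

We first assign distinct rows $\pi(j)$ to the pivots $j$. Working upwards, node $t$ collects the spare rows passed up by its children and assigns one to each of its $r_t$ pivots. It then adds the $r_t'$ rows that it created, and passes up as many spare rows as possible, but at most $|\partial_t|$.

This procedure never runs out of rows. Since $B$ has full column rank, there is an injection $\pi_0$ with $B_{\pi_0(j),j}\ne0$ for all $j$. Let $\phi_t$ count the rows created in the subtree of $t$ that $\pi_0$ matches to columns outside $\mathcal V_t$. With sums taken over the children of $t$,

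$$r_t\le\sum_s\phi_s,\qquad\phi_t\le\min\Big\{|\partial_t|,\ \sum_s\phi_s-r_t+r_t'\Big\}.$$

By induction, node $t$ receives at least $r_t$ rows and passes up at least $\phi_t$.

Let $P$ have columns $e_{\pi(j)}$, let $\Sigma=\operatorname{diag}\{\sigma_j\}$ with $\sigma_j=\pm1$, and put

$$K=\Sigma R+P^TB.$$

Consider a nonzero entry $(j,i)$ of $P^TB$. Row $\pi(j)$ was created below the nodes of both $i$ and $j$. If $j\in\mathcal V_t$ and $i\notin\mathcal V_t$, then $i\in\partial_t$. If $i\in\mathcal V_t$ and $j\notin\mathcal V_t$, then row $\pi(j)$ was passed up by $t$. This happens for at most $|\partial_t|$ indices $j$, all belonging to proper ancestors of $t$. Hence Remark 2.1 applies to $K$.

In elimination without interchanges, the $j$th pivot of $K$ equals $\sigma_jR_{jj}$ plus a number that depends only on the earlier signs. At step $j$ we choose $\sigma_j$ so that this pivot is nonzero, and only then add $\sigma_jR[j,:]$ to row $j$. This gives an LU factorization of a nonsingular $K$ in $O(\mathcal C_2)$ operations and $O(\mathcal C_1)$ storage.

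Now set

$$Y=U+P\Sigma,\qquad T=Y^TU=\Sigma KR^{-1},\qquad H=I-YT^{-1}Y^T.$$

Since $Y^TY=T+T^T$, the matrix $H$ is orthogonal. Moreover, $HU=U-Y=-P\Sigma$. The rows of $H$ outside the image of $\pi$ therefore form an orthonormal basis of $\ker B^T$, and we take them as $W^T$. As $U=BR^{-1}$, a product with $H$ needs only a bounded number of products with $B$, $B^T$, and $R$, and of triangular solves. ∎

THEOREM 6.2. *Let $A$ be any real symmetric matrix, with any elimination ordering, and let $0<\delta\le\varepsilon\le1/2$. In exact real arithmetic, a factorization (1.2) can be computed deterministically with*

$$\tilde O\Big(\varepsilon^{-1}\sum_jc_j^2\Big)\ \text{operations}\qquad\text{and}\qquad\tilde O\Big(\varepsilon^{-1}\sum_jc_j\Big)\ \text{storage}.$$

*The second bound also holds for the cost of multiplying a vector by $X$ or $X^T$ and, to relative accuracy $\delta$, by $X^{-1}$ or $X^{-T}$.*

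*Proof.* We use Algorithm 3.1 with $\omega=3$ and the bases of Lemma 6.1. Correctness is Theorem 3.2.

The order of $F_t$ is $p_t\le(m+1)|\mathcal I_t|$. By Lemma 2.3, computing $Q_t$ and $N_t$ takes $\tilde O(p_t|\mathcal I_t|k_t)$ operations and $\tilde O(p_tk_t)$ storage. Labels are found by binary search. Adding the outer products of the new rows to the matrices $B_\mu^TB_\mu$ takes $O(p_tk_t^2)$ operations.

By Remark 2.1, the $m$ Cholesky factorizations take $O(m\mathcal C_2)$ operations and $O(m\mathcal C_1)$ storage. The matrices $B_\mu$ have $O(m\mathcal C_1)$ rows and stored entries in total, so the same bounds cover all uses of Lemma 6.1. The totals are $\tilde O(m\mathcal C_2)$ and $\tilde O(m\mathcal C_1)$. Lemma 2.2 and (3.1) give the stated bounds.

The sweep (3.3) does not need $U_\mu$ explicitly. The vector $\xi_\mu=U_\mu^Tf_\mu$ solves $R_\mu^T\xi_\mu=B_\mu^Tf_\mu$, and the equations indexed by pivots form a nonsingular triangular system. By (a), the equations on level $\ell$ use only entries of $f_\mu$ from lower levels. Forward substitution can thus be interleaved with the sweep, and a product with $X^T$ takes $\tilde O(m\mathcal C_1)$ operations. Reversing the computation applies $X$.

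Finally, $X^{-1}=X^T\sum_{i\ge0}(I-XX^T)^i$, and $O(\log(1/\delta))$ terms give relative accuracy $\delta$. The transposed series applies $X^{-T}$. ∎

### 6.1. High accuracy.

For very small $\varepsilon$ it is better not to round the eigenvalues. Lemma 2.3 then serves as the merge step of divide and conquer.

THEOREM 6.3. *Let $A$ be real symmetric, with an elimination ordering of width $w$, and let $0<\delta\le1/2$. In exact real arithmetic, a factorization (1.2) with $\varepsilon=\delta$ can be computed deterministically in $\tilde O(nw^{\omega-1})$ operations. The storage for $X$, and the cost of multiplying a vector by $X$ or $X^T$, are $\tilde O(nw)$.*

*Proof.* Use the forest of Lemma 2.2, scale so that $\|A\|_F=1$, and put $\eta=\delta/(4n^3)$. For $t$ on level $\ell$, we compute a factored $X_t$, a diagonal $\Lambda_t$, and the explicit matrix $N_t=X_t^TA[\mathcal V_t,\partial_t]$, such that

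$$\|X_tX_t^T-I\|\le(1+\eta)^\ell-1\le2h\eta,\qquad\|A[\mathcal V_t,\mathcal V_t]-X_t\Lambda_tX_t^T\|\le4h\ell\eta.\tag{6.1}$$

Let $\widehat X$ be block diagonal, with the blocks $X_s$ of the children of $t$ and an identity block for $\mathcal I_t$. Let $F$ be the block arrowhead matrix with diagonal blocks $\Lambda_s$, border blocks $X_s^TA[\mathcal V_s,\mathcal I_t]$, and corner $A[\mathcal I_t,\mathcal I_t]$. The border is read from the matrices $N_s$.

By induction, $\widehat XF\widehat X^T$ differs from $A[\mathcal V_t,\mathcal V_t]$ by at most $4h(\ell-1)\eta$ in its block diagonal part and $2h\eta$ in its border. In particular $\|F\|\le2$. Apply Lemma 2.3 to $F/2$ with $k=k_t$ and tolerance $\eta/2$, and set $X_t=\widehat XQ$. This adds an error of at most $2\eta$, so (6.1) holds.

The matrix $N_t$ is $Q^T$ times a matrix assembled from the $N_s$ and $A[\mathcal I_t,\partial_t]$. Node $t$ therefore takes $\tilde O(|\mathcal V_t|k_t^{\omega-1})$ operations and $\tilde O(|\mathcal V_t|k_t)$ storage. Since $k_t\le3w$ and $\sum_t|\mathcal V_t|\le hn$, the bounds follow. The direct sum over the roots gives (1.2), because $4h^2\eta\le\delta/n\le\delta\|A\|$. ∎

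Nested dissection gives $w=O(n^{1/2})$ for planar graphs and $w=O(n^{2/3})$ for three-dimensional grids. The resulting exponents are $(\omega+1)/2$ and $(2\omega+1)/3$, as in Table 1. For $\omega=3$, Theorem 6.3 has the order already known from [22, 30]. Its gain comes from making fast multiplication usable in the merge step.

## 7. Conclusions.

For every sparsity pattern and every ordering, a symmetric matrix can be diagonalized, up to backward error $\delta$, by a congruence within $\varepsilon$ of orthogonal. The cost is at most $\varepsilon^{-1}\operatorname{polylog}(n/\delta)$ times that of Cholesky factorization. Absolute value preconditioners, Hessian modifications, and directions of negative curvature read from this factorization are within a factor $1+O(\varepsilon)$ of their spectral counterparts for $A+E$.

These are arithmetic complexity results. Algorithm 3.1 forms Gram matrices and tests pivots for exact zeros, and we have not proved that it is stable in floating-point arithmetic. The logarithmic factors have not been optimized, and we report no numerical experiments. We also do not know whether the factor $1/\varepsilon$ in Theorem 6.2 is necessary.

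## Appendix A. Proof of Lemma 2.3.

The proof combines the near and far splitting of the multipole method [15] with rational Krylov projection [24]. If $p\le k$, use (P2). Assume $p>k$.

Call the diagonal entries of $\Delta$ *poles*. Sort them increasingly and add $i\gamma$ to the $i$th, where $\gamma=\eta/(2p)$. This changes $F$ by at most $\eta/2$. We continue with the changed matrix, whose poles are at least $\gamma$ apart and which satisfies $\|F\|\le5/4$ and $\|B\|\le1$.

*Windows.* For $\Omega=[\zeta-\tau,\zeta+\tau]$, write $a\Omega=[\zeta-a\tau,\zeta+a\tau]$. Starting from $[-2,2]$, bisect a window $\Omega$ whenever $3\Omega$ contains $p_\Omega>k$ poles. A bisected window has $6\tau\ge\gamma$. Hence every window has $\tau\ge\gamma/12$, and there are $L=O(\log(p/\eta))$ generations.

In each generation, a pole lies in $3\Omega$ for at most four windows. Thus $\sum_\Omega p_\Omega\le4pL$, and there are at most $5pL/k$ final windows. If $\Omega'$ is a half of $\Omega$, then $a\Omega'\subseteq a\Omega$ for $a\ge1$.

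*Compression.* The poles outside $3\Omega$ are *far* from $\Omega$. Let $\Delta_f$ and $B_f$ be the corresponding parts of $\Delta$ and $B$. Fix an integer $r$, to be chosen below, and put $\alpha=48L(2/3)^r/\gamma$.

For each window we construct a matrix $Y$ with orthonormal columns. It has one diagonal block for the far poles on the left and one for those on the right, each with at most $kr$ columns. Hence $\Delta'=Y^T\Delta_fY$ has no eigenvalue in $3\Omega$. With $B'=Y^TB_f$, the construction will ensure

$$\|(\lambda I-\Delta_f)^{-1}B_f-Y(\lambda I-\Delta')^{-1}B'\|\le\alpha,\qquad\lambda\in2\Omega.\tag{A.1}$$

The first window has no far poles. For any other window, treat the two sides separately. Take the parent's compressed pair $(\Delta',B')$ for one side, and append the poles, with their rows of $B$, that have just become far on that side. Call the result $(K,G)$. Then $\|G\|\le1$, and the spectrum of $K$ lies on one side of $3\Omega$.

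If $K$ has order at most $kr$, let $U=I$. Otherwise let $U$ be the orthonormal factor in a thin QR factorization of

$$[(K-\zeta I)^{-1}G,\ \dots,\ (K-\zeta I)^{-r}G].$$

The new compressed pair is $K'=U^TKU$, $G'=U^TG$. The new block of $Y$ is $\operatorname{blkdiag}\{Y_{\rm parent},I\}U$, where $Y_{\rm parent}$ is the parent's block for this side. This product is never formed.

Write $(K-\zeta I)^{-j}G=UV_j$ for $1\le j\le r$, and set $V_0=G'$. Multiplying by $U^T(K-\zeta I)$ gives $(K'-\zeta I)V_j=V_{j-1}$. Therefore the series

$$(\lambda I-K)^{-1}G=-\sum_{j\ge1}(\lambda-\zeta)^{j-1}(K-\zeta I)^{-j}G$$

and the corresponding series for $U(\lambda I-K')^{-1}G'$ agree in their first $r$ terms. For $\lambda\in2\Omega$, each tail has norm at most $(2/3)^r/\tau\le12(2/3)^r/\gamma$. Adding these errors over two series, two sides, and $L$ generations proves (A.1).

*Local eigenpairs.* For a final window, let $Z$ act as $Y$ on the far coordinates and as the identity on the others. The matrix $F'=Z^TFZ$ is known explicitly, and its order is at most $\min\{p,2k(r+1)\}$. By (P2), compute an orthonormal basis $y_i$ and numbers $\theta_i$ with $\|F'-\sum\theta_iy_iy_i^T\|\le\alpha$. We take $r$ large enough that $\alpha\le1/2$.

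Suppose $\theta_i\in2\Omega$, and let $y_f$ and $z$ be the far block and the last block of $y_i$. Then $\|(\theta_iI-\Delta')y_f-B'z\|\le\alpha$ and $\|(\theta_iI-\Delta')^{-1}\|\le12/\gamma$. By (A.1),

$$\|Yy_f-(\theta_iI-\Delta_f)^{-1}B_fz\|\le13\alpha/\gamma.$$

The far block of $(F-\theta_iI)Zy_i$ is this difference multiplied by $\Delta_f-\theta_iI$, which has norm at most 3. The other blocks equal those of $(F'-\theta_iI)y_i$. Hence

$$\|(F-\theta_iI)Zy_i\|\le40\alpha/\gamma.\tag{A.2}$$

Conversely, let $v$ be a unit eigenvector of $F$, with eigenvalue $\lambda\in2\Omega$ and last block $z$. Its far block is $(\lambda I-\Delta_f)^{-1}B_fz$. Using (A.1) and the identity $(F'-\lambda I)Z^Tv=Z^TF(ZZ^T-I)v$, we get

$$\|v-ZZ^Tv\|\le\alpha,\qquad\Big\|\sum_i(\theta_i-\lambda)y_iy_i^TZ^Tv\Big\|\le3\alpha.\tag{A.3}$$

*Selection.* At most $N=5p^2L$ numbers $\theta_i$ are computed in all. Let $\tau_0$ be the largest power of two not exceeding $\gamma/12$, so that all window endpoints are multiples of $\tau_0$. Choose $s\in[0,\tau_0)$ as the midpoint of the largest cyclic gap between the residues of the $\theta_i$ modulo $\tau_0$. Every $\theta_i$ is then at distance at least $\gamma_0=\tau_0/(2N)$ from $s+\tau_0\mathbb Z$.

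The translates $\Omega+s\subseteq2\Omega$ of the final windows have disjoint interiors and cover the spectrum of $F$. From each final window keep the pairs $(\theta_i,Zy_i)$ with $\theta_i\in\Omega+s$. These pairs define $\Lambda$ and $Q$. Put $\xi=40\alpha/(\gamma\gamma_0)$, and choose $r=O(\log(p/\eta))$ so that $N\xi\le\eta/6$.

Columns of $Q$ from the same window are orthonormal. Columns from different windows have values at least $2\gamma_0$ apart, so by (A.2) their inner product has modulus at most $\xi$. Hence $\|Q^TQ-I\|\le N\xi<1$, and the columns are independent.

If an eigenvalue $\lambda$ lies in $\Omega+s$, the discarded values of that window are at least $\gamma_0$ away from it. By (A.3), every unit eigenvector of $F$ is within $\alpha+3\alpha/\gamma_0\le\xi$ of the range of $Q$. Expanding a unit vector orthogonal to this range in an eigenbasis would give $1\le p\xi^2$, which is false. Thus $Q$ is square. Finally,

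$$\|F-Q\Lambda Q^T\|\le\|F\|\,\|I-QQ^T\|+\|FQ-Q\Lambda\|\,\|Q\|\le3N\xi\le\eta/2.$$

Together with the initial change of the poles, this proves (2.1).

*Cost.* We omit powers of $r$ and $L$. When $\Omega$ is bisected, each matrix $K$ is the direct sum of a dense block of order at most $kr$ and a diagonal block of order at most $p_\Omega$. By (P1), the compressions take $O(p_\Omega k^{\omega-1})$ operations and store $O(p_\Omega k)$ numbers. Each final window takes $O(k^\omega)$ operations and stores $O(k^2)$ numbers. The residues are found by bisection, and $s$ by sorting. The totals are $O(pk^{\omega-1})$ and $O(pk)$.

To apply $Q^T$, pass the vector down the tree of windows, multiplying by the stored matrices $U^T$, and finish with the retained $y_i^T$. This takes $O(pk)$ operations for one vector. For $k$ vectors together, multiplication in blocks of order $k$ takes $O(pk^{\omega-1})$. ∎
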